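\documentclass[12pt,a4paper]{article}
\usepackage[top=25mm,bottom=25mm,left=20mm,right=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Ent}{\mathsf{H}}

\begin{document}

\title{On the exact rate of convergence in total variation\\ for random hierarchical Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $L_C$ be a homogeneous hierarchical Laplacian with $C(B)\asymp m(B)^{-\delta/2}$, $\delta\ge1$, perturbed by a bounded non-constant i.i.d.\ noise. We find the exact asymptotics, constant included, of the total variation distance between the normalized arithmetic means of the eigenvalues and the normal law. The result holds if some convolution power of the noise is non-singular. On trees of bounded degree Cram\'er's condition alone suffices. For symmetric noise with non-zero fourth cumulant and $\delta=1$, the distance at level $N$ is then of order $N^{-2}$, whereas the known bound was $N^{-1/2}$. For the $p$-adic fractional derivative of order $\alpha\ge1/2$ we need no smoothness of the noise. The same asymptotics holds when $\alpha\log p$ is smaller than the Shannon entropy of the noise, except for a set of $\alpha$ of Hausdorff dimension zero, and convergence in total variation fails when $\alpha\log p$ is larger.
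\end{abstract}

\section{Introduction}

Hierarchical Laplacians have their origin in Dyson's model of a one-dimensional ferromagnet \cite{Dyson}. They act on ultrametric spaces, and each of their eigenvalues is an explicit sum along a path in the tree of balls, see \cite{BGPW}, \cite{BK}. Bendikov, Grigor'yan, Molchanov and Samorodnitsky \cite{BGMS} perturbed the coefficients of a homogeneous hierarchical Laplacian by an i.i.d.\ noise. They showed that the arithmetic mean of the eigenvalues over a ball of level $N$ and volume $v_N$ is asymptotically normal, provided that the coefficients decay like the volume to the power $-\delta/2$ with $\delta\ge1$. For symmetric noise with a bounded density, Bendikov and Cygan \cite[Theorem 3.1]{BC} proved that the total variation distance to the normal law is
\begin{equation}\label{old}
O\big(N^{-1/2}\big)\quad\text{for }\delta=1,\qquad
O\big(v_N^{-\frac32\min\{\delta-1,\frac13\}}\big)\quad\text{for }\delta>1.
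\end{equation}
Their tool was the Berry--Esseen inequality of Bobkov, Chistyakov and G\"otze \cite{BCG14}. We are not aware of any later improvement of \eqref{old}.

For sums of i.i.d.\ variables much more is known. By Prokhorov's theorem \cite{Prokhorov}, convergence in total variation takes place exactly when some convolution power is non-singular. The leading term of the distance was found in \cite{SM}, and asymptotic expansions are given in \cite{Petrov}, \cite{BaCa} and, for the relative entropy, in \cite{BCG13}. Local bounds which exploit the symmetry of non-identically distributed summands with bounded densities are proved in \cite{BG}. Without a density there is a further difficulty: even after a smooth summand is added, the density of a lattice sum may keep oscillating \cite{BM}.

In this note we replace \eqref{old} by an asymptotic equality, and we assume neither symmetry nor a density. Theorem \ref{main} gives this equality on every tree under Prokhorov's condition, and on trees of bounded degree under Cram\'er's condition. The second case includes the Cantor distribution, for which ordinary sums do not converge in total variation. Under the assumptions of \cite{BC} the distance is at most of order
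\[
N^{-2}\ \ (\delta=1),\qquad v_N^{-2(\delta-1)}\ \ (1<\delta<\tfrac32),\qquad
Nv_N^{-1}\ \ (\delta=\tfrac32),\qquad v_N^{-1}\ \ (\delta>\tfrac32),
\]
and it is exactly of this order unless the fourth cumulant of the noise vanishes. This improves \eqref{old} for every $\delta\ge1$. For noise with a bounded density we also find the exact asymptotics of the relative entropy (Theorem \ref{entropic}). Theorem \ref{optimal} shows that Prokhorov's condition cannot be weakened if all trees are allowed.

In Section \ref{example} we consider the $p$-adic fractional derivative of order $\alpha\ge1/2$ with an arbitrary bounded non-constant noise, for instance a Bernoulli one. Apart from a zero-dimensional set of $\alpha$, the Shannon entropy of the noise decides between the exact rate and no convergence in total variation at all (Theorem \ref{padic}).

\section{Preliminaries}\label{prelim}

Logarithms are natural. The letters $c,C$ denote positive constants which do not depend on $N$ and may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$.

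\paragraph{Homogeneous hierarchical Laplacian.}
We use the setting of \cite{BGMS}, \cite{BC}. Let $(X,d)$ be a proper non-compact ultrametric space with a Radon measure $m$, and let $C(B)$ be a positive function on the set $\mathcal B$ of balls of positive measure. Both $m$ and $C$ are assumed to be invariant under a transitive group of isometries. On locally constant functions with compact support the hierarchical Laplacian is given by
\[
L_Cf(x)=\sum_{B\in\mathcal B:\,B\ni x}C(B)\Big(f(x)-\frac1{m(B)}\int_Bf\,dm\Big).
\]
Its eigenvalue attached to a non-singleton ball $B$ is $\lambda(B)=\sum_{D\supseteq B}C(D)$.

The balls form a tree, and the balls of a given diameter form a horocycle. We fix a horocycle $H_0$, normalize $m$ so that its balls have measure one, and denote the following horocycles by $H_1,H_2,\dots$. A ball of $H_k$ is the union of $n_k\ge2$ balls of $H_{k-1}$, and has measure $v_k=n_1\cdots n_k$, where $v_0=1$. Every sequence of \emph{degrees} $n_k\geq 2$ occurs, for example on a direct sum of cyclic groups. Let $C_k$ be the value of $C(B)$ on $H_k$. We assume that, for some $\kappa\ge1$ and $\delta\ge1$,
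\begin{equation}\label{decay}
1/\kappa\le C_k\,v_k^{\delta/2}\le\kappa,\qquad k\ge0.
\end{equation}
In \cite{BC} this condition is written with the diameter in place of the measure, and it is used in the form \eqref{decay}. The two agree for the canonical ultrametric, in which $\mathrm{diam}(B)=m(B)$.

\paragraph{Random perturbations.}
The \emph{noise} $\{\varepsilon(B)\}_{B\in\mathcal B}$ consists of independent copies of a non-constant random variable $\varepsilon$ with values in a compact subset of $(-1,1)$. The perturbed Laplacian has coefficients $C(B)(1+\varepsilon(B,\omega))$ and eigenvalues $\lambda(B,\omega)$. Let $O_k\in H_k$ be the balls containing a fixed point. We study
\[
\overline\lambda_N=\frac1{v_N}\sum_{B\in H_0:\,B\subseteq O_N}\lambda(B,\omega),\qquad
\Lambda_N=\frac{\overline\lambda_N-\E\overline\lambda_N}{\sigma(\overline\lambda_N)},
\]
where $\sigma$ is the standard deviation. Put $\xi=(\varepsilon-\E\varepsilon)/\sigma(\varepsilon)$ and define $\xi(B)$ likewise. Let $\gamma_r$ be the cumulants of $\xi$, and let
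\[
s=\min\{r\ge3:\gamma_r\ne0\}.
\]
This number is finite because $\xi$ is bounded and hence not Gaussian. For symmetric noise $s\ge4$.

\paragraph{Normal approximation.}
Counting the balls of $H_0$ below each ball, we get
\begin{equation}\label{rep}
\Lambda_N=\frac1{\sigma_N}\Big(\sum_{k\le N}C_kv_k\sum_{B\in H_k:\,B\subseteq O_N}\xi(B)+v_N\sum_{k>N}C_k\,\xi(O_k)\Big),
\end{equation}
where $\sigma_N^2=\Sigma_2(N)$ and
\[
\Sigma_r(N)=v_N\sum_{k=0}^NC_k^rv_k^{r-1}+v_N^r\sum_{k>N}C_k^r .
\]
Thus $\ell_r(N)=\Sigma_r(N)/\sigma_N^r$ is the sum of the $r$-th powers of all coefficients in \eqref{rep}. Let $b_N$ be the largest coefficient. Since $v_{k+1}\ge2v_k$, condition \eqref{decay} gives
\[
\Sigma_r(N)\asymp v_N\sum_{k=0}^Nv_k^{r-1-r\delta/2},\qquad \sigma_Nb_N\asymp v_N^{\max\{1-\delta/2,\,0\}}.
\]
The sum $\sum_{k\le N}v_k^a$ is of order $v_N^a$, $N$ or $1$ according as $a>0$, $a=0$ or $a<0$. Hence
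\begin{equation}\label{bN}
\sigma_N^2\asymp\begin{cases}Nv_N,&\delta=1,\\ v_N,&\delta>1,\end{cases}
\qquad
b_N^{-2}\asymp\begin{cases}N,&\delta=1,\\ v_N^{\min\{\delta-1,1\}},&\delta>1,\end{cases}
\end{equation}
and
\begin{equation}\label{orders}
\ell_s(N)\asymp\begin{cases}
N^{-s/2}&\text{for }\delta=1,\\
v_N^{-s(\delta-1)/2}&\text{for }1<\delta<2-2/s,\\
Nv_N^{1-s/2}&\text{for }\delta=2-2/s,\\
v_N^{1-s/2}&\text{for }\delta>2-2/s.
\end{cases}
\end{equation}

\paragraph{Metric matters.}
The law and the characteristic function of a random variable $W$ are denoted by $P_W$ and $\Phi_W$. Let $Z$ be a standard normal variable, with law $\mathcal N$ and density $\phi$, and let $\He_j=(-1)^j\phi^{(j)}/\phi$ be the Hermite polynomials. We write $\|\cdot\|_{TV}$ for the total variation norm. It equals the $L^1$-norm on densities, and mutually singular laws are at distance $2$. We measure smoothness by the modulus of continuity
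\[
\Delta(W;r)=\sup_{|u|\le r}\|P_{W+u}-P_W\|_{TV}.
\]
It is subadditive in $r$, and it does not increase when an independent variable is added to $W$.

The Shannon entropy of $W$ is denoted by $\Ent(W)$, with $\Ent(W)=\infty$ if $P_W$ is not purely atomic. The differential entropy is denoted by $h(W)$. For bounded $W$ we put $\Ent(W;r)=\Ent(\lfloor W/r\rfloor)$. If $W$ is changed by at most $Kr$, then $\Ent(W;r)$ changes by at most a constant depending on $K$. Throughout, $U$ is uniform on $[0,1]$ and independent of everything else. The density of $W+rU$ is $\PP(x-r\le W<x)/r$, so that
$h(W+rU)+\log(1/r)=\int_0^1\Ent(\lfloor W/r+u\rfloor)\,du$, cf.\ \cite{Varju}. In particular,
\begin{equation}\label{hH}
|h(W+rU)+\log(1/r)-\Ent(W;r)|\le\log2 .
\end{equation}

\paragraph{Edgeworth expansion.}
Let $S=\sum_iw_i\xi_i$, where the $\xi_i$ are independent copies of $\xi$, $w_i\ge0$ and $\sum w_i^2=1$. Put $b=\max w_i$ and $\ell_r=\sum w_i^r$. Then
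\begin{equation}\label{ell}
b^s\le\ell_s\le b,\qquad \ell_r\le b\,\ell_s\quad\text{for }r>s.
\end{equation}
Fix $\tau\in(0,1]$, depending only on $P_\xi$, such that $\log\E e^{z\xi}$ is analytic on the disc $|z|\le\tau$ and satisfies there
\begin{equation}\label{tau}
|\log\E e^{z\xi}-z^2/2|\le C|z|^3\le|z|^2/4 .
\end{equation}
Define numbers $d_j$ and functions $\phi_J$ by
\[
G(z)=e^{-z^2/2}\,\E e^{zS}=\sum_{j\ge0}d_jz^j,\qquad \phi_J=\phi\sum_{j=0}^Jd_j\He_j .
\]
Near the origin $G(z)=\exp\big(\sum_{r\ge s}\gamma_r\ell_rz^r/r!\big)$. Therefore, by \eqref{ell},
\begin{equation}\label{coef}
d_0=1,\qquad d_1=\dots=d_{s-1}=0,\qquad d_s=\frac{\gamma_s\ell_s}{s!},\qquad d_j=O(b\,\ell_s)\ \text{ for each }j>s .
\end{equation}
The next lemma is a form of the classical smoothing argument, cf.\ \cite{Petrov}, which does not require a density.

\begin{lemma}\label{edge}
For $T>0$ let
\[
\mathcal E(T)=\Delta(S;1/T)+\Big(\frac1T+\int_{\tau/b\le|t|\le T}|\Phi_S(t)|\,dt\Big)^{1/2}.
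\]
For every $J\ge s$ we have
\begin{align}
\|P_S-\phi_J\,dx\|_{TV}&\le C\big(b^{J/6}+\mathcal E(T)\big),\label{expansion}\\
\Big|\,\|P_S-\mathcal N\|_{TV}-\frac{|\gamma_s|}{s!}\,\E|\He_s(Z)|\,\ell_s\Big|&\le C\big(b\,\ell_s+\mathcal E(T)\big).\label{leading}
\end{align}
The constants depend only on $P_\xi$ and, in \eqref{expansion}, on $J$.
\end{lemma}

\begin{proof}
The Fourier transform of $\phi_J$ is $\widehat\phi_J(t)=e^{-t^2/2}\sum_{j\le J}d_j(it)^j$, and $|\widehat\phi_J(t)|\le Ce^{-t^2/4}$. Put $\rho=\tau b^{-1/3}\le\tau/b$. By \eqref{tau}, $|G(z)|\le\exp(Cb|z|^3)\le C$ for $|z|\le\rho$. Cauchy's estimates give
\[
|\Phi_S(t)-\widehat\phi_J(t)|\le C(|t|/\rho)^{J+1}e^{-t^2/2},\qquad |t|\le\rho/2 .
\]
Also $|\Phi_S(t)|\le e^{-t^2/4}$ for $|t|\le\tau/b$, again by \eqref{tau}. If $I$ denotes the integral in $\mathcal E(T)$, it follows that $\int_{|t|\le T}|\Phi_S-\widehat\phi_J|\,dt\le Cb^{J/3}+I$.

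Let $V$ be independent of $S$, with density proportional to $x^{-4}\sin^4(x/4)$. Then $\E|V|<\infty$ and $\Phi_V$ vanishes outside $[-1,1]$. Let $f$ be the density of $S+V/T$. Since $|\Phi_V(t/T)-1|\le C|t|/T$, Fourier inversion yields
\[
\|f-\phi_J\|_\infty\le C(b^{J/3}+I+1/T).
\]
Both functions have integral one and $f\ge0$. Hence
\[
\|f-\phi_J\|_1=2\int(\phi_J-f)_+\,dx\le2\|f-\phi_J\|_\infty^{1/2}\int|\phi_J|^{1/2}dx\le C\|f-\phi_J\|_\infty^{1/2}.
\]
Finally,
$\|P_S-P_{S+V/T}\|_{TV}\le\E\Delta(S;|V|/T)\le(1+\E|V|)\Delta(S;1/T)$.
This proves \eqref{expansion}. To obtain \eqref{leading}, take $J=6s+6$ and use \eqref{ell} and \eqref{coef}.
\end{proof}

\paragraph{Smoothness of random series.}
For singular noise the smoothness of $\Lambda_N$ will come from the infinite series in \eqref{rep}. Let $\zeta_k$ be bounded i.i.d.\ random variables. Let $a_k>0$ satisfy $1/R\le a_{k+1}/a_k\le1/2$ for some $R$ and all $k\ge0$. We set
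\[
W_n=\frac1{a_n}\sum_{k\ge n}a_k\zeta_k .
\]
The proof of the following lemma uses a coupling in the manner of Mineka \cite{Mineka}. The idea of gaining entropy by adding up small variances at a given scale appears in \cite{Hochman} and in the variance summation method of Kittle and Kogler \cite{KK}.

\begin{lemma}\label{fulldim}
If the law $\mu$ of $\zeta_0$ is not purely atomic, then
\begin{equation}\label{full}
\liminf_{r\to0}\ \inf_n\frac{\Ent(W_n;r)}{\log(1/r)}\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
All estimates will depend only on $\mu$ and $R$. So we may take $n=0$ and $a_0=1$, and we write $W=W_0$.

\emph{Step 1: exchangeable pairs.} For $j\in\mathbb Z$ put $m_j(x)=\mu([x-2^{-j},x+2^{-j}])$. The measure
\[
\frac{\mathbf 1\{2^{-j-1}<|x-y|\le2^{-j}\}}{\max\{m_j(x),m_j(y)\}}\,\mu(dx)\mu(dy)
\]
is symmetric, and its marginals are dominated by $\mu$. Let $\pi_j$ be its mass. Placing the missing mass on the diagonal, we get a symmetric coupling $\Pi_j$ of $\mu$ with itself. We claim that
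\begin{equation}\label{diverge}
\sum_{j\ge0}\pi_j=\infty .
\end{equation}
For $x$ in the support of $\mu$ let $u_j=m_{j+1}(x)/m_j(x)\in(0,1]$. If $|x-y|\le2^{-j}$, the denominator above is at most $m_{j-1}(x)$. Thus $\pi_j\ge\int u_{j-1}(1-u_j)\,d\mu$.

Covering the support by intervals of length $2^{-j}$, we see that $\mu\{m_j<4^{-j}\}\le C2^{-j}$ for $j\ge0$. By the Borel--Cantelli lemma, for $\mu$-almost every $x$ we have $m_j(x)\geq 4^{-j}$ for all large $j$, and so $u_j>1/5$ infinitely often. Suppose that $\sum u_{j-1}(1-u_j)<\infty$ at such a point. For large $j$ the inequality $u_{j-1}>1/5$ then implies $u_j>1/2$. Hence $u_j>1/2$ eventually, and $\sum(1-u_j)<\infty$. This gives $\mu(\{x\})=m_0(x)\prod_{j\ge0}u_j>0$. The series therefore diverges at almost every point which is not an atom, and \eqref{diverge} follows.

\emph{Step 2: coupling.} Let $f_r$ be the density of $W+rU$. We show that
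\begin{equation}\label{shift}
\|f_r-f_r(\cdot-r)\|_1\to0\quad\text{as }r\to0 .
\end{equation}
Fix $\eta\in(0,1)$. The intervals $(\eta r/a_{k-1},\eta r/a_k]$, $k\ge1$, partition $(\eta r,\infty)$. Each contains at least one and at most $1+\log_2R$ of the points $2^{-j}$. In the $k$-th interval choose the point $2^{-j_k}$ for which $\pi_{j_k}$ is largest. Take independent pairs $(\zeta_k,\zeta_k')$ with laws $\Pi_{j_k}$ and put $D_k=a_k(\zeta_k-\zeta_k')$. These variables are independent and symmetric, they vanish for large $k$, and
\[
|D_k|\le\eta r,\qquad \E D_k^2\ge\pi_{j_k}\Big(\frac{\eta r}{2R}\Big)^2 .
\]
By \eqref{diverge}, $r^{-2}\sum\E D_k^2\to\infty$ as $r\to0$. The Berry--Esseen inequality gives $\PP(\sum D_k>2r)\to1/2$.

Let $\nu$ be the first $k$ with $D_1+\dots+D_k\ge r$. At that time the sum is at most $(1+\eta)r$, and the rest of the series is symmetric. Hence $\PP(\sum D_k>2r)\le\frac12\PP(\nu<\infty)$, and so $\PP(\nu<\infty)\to1$.

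Let $\widetilde W$ be obtained from $W$ by replacing $\zeta_k$ with $\zeta_k'$ for $1\le k\le\nu$. The event $\{k\le\nu\}$ depends only on the earlier pairs, so $\widetilde W$ has the same law as $W$. On $\{\nu<\infty\}$ we have $|W-\widetilde W-r|\le\eta r$. The norm in \eqref{shift} is therefore at most $2\eta+2\PP(\nu=\infty)$. As $\eta$ is arbitrary, \eqref{shift} is proved.

\emph{Step 3: entropy.} We have $f_{2r}=\frac12(f_r+f_r(\cdot-r))$. For $x,y\ge0$, concavity of the binary entropy gives
\[
\frac{x\log x+y\log y}2-\frac{x+y}2\log\frac{x+y}2\le\frac{\log2}2\,|x-y| .
\]
Consequently $h(W+2rU)-h(W+rU)\le\|f_r-f_r(\cdot-r)\|_1$. We sum this over dyadic scales and use $h(W+\rho U)\ge0$ for $\rho\ge1$. By \eqref{shift} we obtain $h(W+rU)\ge-o(\log(1/r))$. Now \eqref{full} follows from \eqref{hH}.
\end{proof}

Shmerkin \cite[Lemma 2.1]{Shmerkin} showed that a measure of dimension one becomes absolutely continuous after convolution with a measure having power Fourier decay; see \cite{SS} for $L^q$ versions. We need a uniform quantitative form of this idea.

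\begin{lemma}\label{holder}
Suppose that \eqref{full} holds. For every $K\ge1$ there are $C,\eta>0$ such that
\[
\Delta(W_n+W';r)\le Cr^\eta
\]
for all $n\ge0$, all $r>0$, and every $W'$ independent of $W_n$ with $|W'|\le K$ and $|\Phi_{W'}(t)|\le K|t|^{-1/K}$ for $t\neq0$.
\end{lemma}

\begin{proof}
Since \eqref{full} is uniform in $n$, it suffices to give the argument for $W=W_0$ and $a_0=1$. We may assume $r\le1$. Let $\chi=1/(K(2+\log_2R))$ and let $L$ be a large integer. Put
\[
\rho_i=a_{iL},\qquad r_i=\rho_{i+1}/\rho_i\in[R^{-L},2^{-L}],\qquad
Y_i=\sum_{iL\le k<(i+1)L}a_k\zeta_k,\qquad Z_i=\lfloor Y_i/\rho_{i+1}\rfloor .
\]
Until $L$ is fixed, the constants do not depend on it.

The variable $Z_i$ takes at most $C/r_i$ values. As $|Y_i/\rho_i-W_{iL}|\le Cr_i$, condition \eqref{full} gives $\Ent(Z_i)\ge(1-o(1))\log(1/r_i)$ as $L\to\infty$, uniformly in $i$. Call a value of $Z_i$ \emph{heavy} if its probability exceeds $r_i^{1-\chi}$. Let $q_i$ be the probability that $Z_i$ is heavy. Then
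\[
\Ent(Z_i)\le\log2+q_i(1-\chi)\log(1/r_i)+(1-q_i)\log(C/r_i).
\]
Thus $\sup_iq_i\to0$ as $L\to\infty$, and we may assume that $q_i^\chi\le1/4$ for all $i$. Let $\Omega_j$ be the event that at most $\chi j$ of $Z_0,\dots,Z_{j-1}$ are heavy. By independence, $\PP(\Omega_j^c)\le2^j4^{-j}=2^{-j}$.

Let $I$ be an interval of length $\rho_j$. If $W\in I$, then $Y_0+\dots+Y_i$ lies within $C\rho_{i+1}$ of $I$ for each $i<j$. Given $Y_0,\dots,Y_{i-1}$, this leaves at most $C$ values for $Z_i$. Those among them which are not heavy have total probability at most $Cr_i^{1-\chi}$. Summing over the possible sets of heavy indices, we get
\begin{equation}\label{frostman}
\PP(\{W\in I\}\cap\Omega_j)\le(2C)^jR^{L\chi j}\rho_j^{1-\chi}\le\rho_j^{1-1/K}.
\end{equation}
The last inequality holds once $2^{L\chi}\ge2C$, because $\rho_j\le2^{-Lj}$. We now fix $L$.

Choose $j$ with $\rho_{j+1}<r\le\rho_j$. Then $\PP(\Omega_j^c)\le2r^{1/(L\log_2R)}$. Let $g$ be the density of the measure $\PP(\{W+rU\in\cdot\}\cap\Omega_j)$. By \eqref{frostman}, $\|g\|_2^2\le\|g\|_\infty\le Cr^{-1/K}$. For $|u|\le r$ the Plancherel formula gives
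\[
\big\|(g-g(\cdot-u))*P_{W'}\big\|_2\le\|g\|_2\,\sup_t|1-e^{itu}|\,|\Phi_{W'}(t)|\le Cr^{1/(2K)} .
\]
These functions are supported in a fixed interval, so the same bound holds in $L^1$. Hence, for some $\eta>0$,
\[
\Delta(W+W'+rU;r)\le Cr^\eta .
\]
If $f_r$ is the density of $W+W'+rU$, this implies $\|f_{2r}-f_r\|_1\le Cr^\eta$. Therefore $f_{2^{-k}r}$ converges in $L^1$ as $k\to\infty$. The limit $f$ is the density of $W+W'$, and $\|f-f_r\|_1\le Cr^\eta$. Together with the last display this proves the lemma.
\end{proof}

\section{Central limit theorem}\label{clt}

We can now state our main result.

\begin{theorem}\label{main}
Suppose that \eqref{decay} holds with $\delta\ge1$, and that one of the following conditions is satisfied.
\begin{enumerate}
\item[\rm(A)] Some convolution power of $P_\varepsilon$ has a non-zero absolutely continuous component.
\item[\rm(B)] The degrees $n_k$ are bounded, and Cram\'er's condition $\limsup_{t\to\infty}|\Phi_\varepsilon(t)|<1$ holds.
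\end{enumerate}
Then, as $N\to\infty$,
\begin{equation}\label{exact}
\|P_{\Lambda_N}-\mathcal N\|_{TV}=\frac{|\gamma_s|}{s!}\,\E|\He_s(Z)|\;\ell_s(N)\,\big(1+O(b_N)\big).
\end{equation}
Here $b_N\to0$ by \eqref{bN}, so the exact order of the distance is given by \eqref{orders}.
\end{theorem}

\begin{proof}
We apply Lemma \ref{edge} to $S=\Lambda_N$ and write $\mathcal E_N$ for $\mathcal E$. Call a sequence \emph{negligible} if it is $O(b_N^A)$ for every $A>0$. Since $\ell_s(N)\ge b_N^s$, it suffices to find $T_N$ such that $\mathcal E_N(T_N)$ is negligible. Note that $cN\le b_N^{-2}\le Cv_N$ by \eqref{bN}.

By the Riemann--Lebesgue lemma, (A) implies Cram\'er's condition. So in both cases
\[
|\Phi_\xi(t)|\le\exp(-c\min\{t^2,1\}),\qquad t\in\mathbb R .
\]
Let $w_i$ be the coefficients in \eqref{rep}. Then $|\Phi_{\Lambda_N}(t)|\le e^{-cQ(t)}$ with $Q(t)=\sum_i\min\{w_i^2t^2,1\}$. For $|t|\ge\tau/b_N$ we have
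\[
Q(t)\ge\sum_iw_i^2\tau^2b_N^{-2}=\tau^2b_N^{-2}.
\]
The horocycle $H_0$ contributes $v_N$ coefficients equal to $C_0/\sigma_N\ge c(Nv_N)^{-1/2}$, so also $Q(t)\ge\min\{ct^2/N,v_N\}$. Averaging the two bounds, we find $c_1>0$ such that, for all $T$,
\[
\int_{\tau/b_N\le|t|\le T}|\Phi_{\Lambda_N}(t)|\,dt\le e^{-c_1/b_N^2}\big(C\sqrt N+2Te^{-c_1v_N}\big).
\]
We take $T_N=e^{c_1v_N}$. Then this integral and $1/T_N$ are negligible. It remains to estimate $\Delta(\Lambda_N;1/T_N)$.

\medskip\noindent\textbf{The case (A).}
The convolution of two bounded integrable functions is continuous. Hence there are an integer $q$ and $c_2\in(0,1)$ such that the law of a sum of $q$ copies of $\xi$ dominates $c_2$ times the uniform law on some interval. Form $\lfloor v_N/q\rfloor$ disjoint groups of size $q$ from the variables of $H_0$ in \eqref{rep}, and write the law of each group sum as a mixture with this uniform component. At least one group takes the uniform component, except with probability $(1-c_2)^{\lfloor v_N/q\rfloor}$. Thus
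\[
\Delta(\Lambda_N;1/T_N)\le2(1-c_2)^{\lfloor v_N/q\rfloor}+C\sigma_N/T_N,
\]
which is negligible.

\medskip\noindent\textbf{The case (B).}
Choose an integer $q\ge2$ with $\kappa^22^{-q\delta/2}\le1/2$, and put $a_i=C_{qi}$. Since the degrees are bounded, \eqref{decay} gives $1/R\le a_{i+1}/a_i\le1/2$ for some $R$, and $C_{qi+1}\asymp a_i$. For $n=\lceil N/q\rceil$ consider the independent variables
\[
W_n=\frac1{a_n}\sum_{i\ge n}a_i\,\xi(O_{qi}),\qquad
W'=\frac1{a_n}\sum_{i\ge n}C_{qi+1}\,\xi(O_{qi+1}).
\]
A purely atomic law has an almost periodic characteristic function and so violates Cram\'er's condition. Hence Lemma \ref{fulldim} applies to $W_n$.

The variable $W'$ is bounded uniformly in $N$, and its $i$-th coefficient is at least $cR^{-(i-n)}$. In the product defining $\Phi_{W'}(t)$, at least $c\log|t|-C$ factors therefore have an argument of modulus at least one. Each of these factors has modulus at most $e^{-c}$. So $W'$ satisfies the assumptions of Lemma \ref{holder} with $K$ independent of $N$.

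By \eqref{rep}, $\Lambda_N$ is the sum of $(v_Na_n/\sigma_N)(W_n+W')$ and an independent variable. Moreover $v_Na_n/\sigma_N\ge e^{-CN}$. Lemma \ref{holder} gives
\[
\Delta(\Lambda_N;1/T_N)\le C\big(e^{CN-c_1v_N}\big)^\eta .
\]
This is negligible because $v_N\ge2^N$.
\end{proof}

For symmetric noise with a bounded density, the relative entropy $D(\Lambda_N\|\mathcal N)$ is bounded in \cite[Remark 3.2]{BC} by $CN^{-1}$ if $\delta=1$, and by $Cv_N^{-2\min\{\delta-1,1/2\}}$ if $\delta>1$. Its true order is the square of \eqref{orders}, in analogy with the i.i.d.\ case \cite{BCG13}.

\begin{theorem}\label{entropic}
Suppose that \eqref{decay} holds with $\delta\ge1$ and that $\varepsilon$ has a bounded density. Then
\[
D(\Lambda_N\|\mathcal N)\sim\frac{\gamma_s^2}{2\,s!}\,\ell_s(N)^2,\qquad N\to\infty .
\]
\end{theorem}

\begin{proof}
Write $b=b_N$ and $\ell_s=\ell_s(N)$, and let $f$ be the density of $\Lambda_N$. The largest summand in \eqref{rep} shows that $f\le C/b$. Hence
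\begin{equation}\label{logbound}
\log_+(f/\phi)\le C+\log(1/b)+x^2/2 .
\end{equation}
Take $J=12s+12$. By \eqref{expansion} and the previous proof, $\|f-\phi_J\|_1\le Cb^{2s+2}$.

We have $D(\Lambda_N\|\mathcal N)=\int\psi(f/\phi)\phi\,dx$, where $\psi(y)=y\log y-y+1\ge0$. Split this integral at $|x|=\rho=b^{-1/(2J)}$. We have $\psi(f/\phi)\phi\le\phi+f\log_+(f/\phi)$, and Hoeffding's inequality gives $\PP(|\Lambda_N|>x)\le2e^{-cx^2}$. By \eqref{logbound}, the part $|x|>\rho$ is negligible.

By \eqref{coef},
\[
u:=\phi_J/\phi-1=d_s\He_s+O\big(b\,\ell_s(1+|x|^J)\big),
\]
and $|u|\le Cb^{1/2}$ for $|x|\le\rho$. By convexity, $|\psi(y)-\psi(z)|\le C|y-z|(1+\log_+y)$ for $y\ge0$ and $z\in[1/2,2]$. In view of \eqref{logbound}, replacing $f$ by $\phi_J$ on $|x|\le\rho$ changes the integral by $O(b^{2s+1})=o(\ell_s^2)$. Finally,
\[
\int_{|x|\le\rho}\psi(1+u)\phi\,dx\sim\frac12\int_{|x|\le\rho}u^2\phi\,dx\sim\frac12\,d_s^2\,\E\He_s(Z)^2=\frac{s!}2\,d_s^2 .\qedhere
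\]
\end{proof}

Condition (A) is the weakest assumption on the noise under which Theorem \ref{main} holds on every tree.

\begin{theorem}\label{optimal}
If {\rm(A)} fails, then there is a degree sequence such that, for $C_k=1/v_k$, we have $\|P_{\Lambda_N}-\mathcal N\|_{TV}\to2$.
\end{theorem}

\begin{proof}
Take $n_1=2$ and suppose that $n_1,\dots,n_N$ have been chosen. Let $S$ be the sum of the $M=\sum_{k\le N}v_N/v_k$ variables $\xi(B)$ of levels $k\le N$ in \eqref{rep}. Whatever the later degrees are,
\[
|\sigma_N\Lambda_N-S|\le C/n_{N+1},\qquad M\le\sigma_N^2\le M+2/n_{N+1}.
\]
The law of $S$ is singular. So there is a compact null set $F$ with $\PP(S/\sqrt M\in F)>1-1/N$. Some $\eta$-neighbourhood of $F$ has normal measure less than $1/N$. As $S$ is bounded, we can choose $n_{N+1}$ so large that $|\Lambda_N-S/\sqrt M|<\eta$. Then $\|P_{\Lambda_N}-\mathcal N\|_{TV}\ge2-4/N$.
\end{proof}

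\begin{remark}
Let $\varepsilon=\sum_{k\ge1}\pm3^{-k}$ with independent fair signs, so that $\Phi_\varepsilon(t)=\prod_k\cos(3^{-k}t)$. For $t\ge3$ one of the arguments lies in $[1,3)$, so Cram\'er's condition holds. On the other hand, $\Phi_\varepsilon(3^j\pi)$ does not tend to zero. By the Jessen--Wintner law of pure types all convolution powers are singular. For this noise \eqref{exact} holds on every tree of bounded degree, and Theorem \ref{optimal} shows that the restriction on the degrees in (B) cannot be omitted.
\end{remark}

\section{An example}\label{example}

Let $X=\mathbb Q_p$, $p\ge2$, and let $\mathcal D^\alpha$ be the fractional derivative of order $\alpha\ge1/2$. It is the hierarchical Laplacian with $n_k=p$ and $C_k=(p^\alpha-1)p^{-\alpha k}$, so $\delta=2\alpha$. Dividing all $C_k$ by $C_0$ does not affect $\Lambda_N$, $\ell_s(N)$ or $b_N$, and we do so. With $\theta=p^{-\alpha}$ and $\beta=p^{1-\alpha}$, formula \eqref{rep} becomes, in law,
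\begin{equation}\label{prep}
S_N:=\sigma_N\Lambda_N=\sum_{k=0}^{N-1}\beta^k\sum_{i=1}^{p^{N-k}}\xi_{k,i}+\beta^NY,\qquad Y=\sum_{j\ge0}\theta^j\xi_j ,
\end{equation}
where all $\xi_{k,i}$ and $\xi_j$ are independent copies of $\xi$. Up to an affine map, $Y$ is distributed as a single eigenvalue $\lambda(B,\omega)$. The noise is as in Section \ref{prelim}, with no further assumption. Recall that $\Ent(\varepsilon)=\infty$ unless it is purely atomic.

\begin{theorem}\label{padic}
Consider the perturbed operator $\mathcal D^\alpha$, $\alpha\ge1/2$.
\begin{enumerate}
\item[\rm1.] If $\alpha\log p>\Ent(\varepsilon)$, then $\|P_{\Lambda_N}-\mathcal N\|_{TV}=2$ for all $N$.
\item[\rm2.] Suppose that $\Delta(Y;r)\le Cr^\eta$ for some $C,\eta>0$ and all $r>0$. If $\alpha=1/2$ or $p^\alpha$ is transcendental, then \eqref{exact} holds.
\item[\rm3.] There is a set $E$ of Hausdorff dimension zero, depending on $p$ and $P_\varepsilon$, such that \eqref{exact} holds whenever $\alpha\log p<\Ent(\varepsilon)$ and $\alpha\notin E$.
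\end{enumerate}
\end{theorem}

Without Cram\'er's condition we must exclude frequencies at which many horocycles resonate at the same time. Let $\|x\|$ be the distance from $x$ to the nearest integer. The next lemma is a finite variant of the pigeonhole argument of Thue and Pisot, see \cite{Salem}.

\begin{lemma}\label{pisot}
Let $\beta>0$ be transcendental and let $A,a>0$. For all sufficiently large $n$ the following holds. If $|x|\le e^{An}$ and $\|x\beta^k\|\le e^{-an}$ for $0\le k\le n$, then $|x|\beta^k\le e^{-an}$ for $0\le k\le n$.
\end{lemma}

\begin{proof}
Let $K_k$ be the integer nearest to $x\beta^k$, $0\le k\le n$. Then $|K_k|\le e^{A'n}$, where $A'>0$ depends only on $A$ and $\beta$. We must show that all $K_k$ vanish. For a polynomial $P=\sum p_iz^i$ put $(PK)_k=\sum p_iK_{k+i}$ and $|P|=\sum|p_i|$. Then
\begin{equation}\label{approx}
|(PK)_k-x\beta^kP(\beta)|\le|P|e^{-an},\qquad 0\le k\le n-\deg P .
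\end{equation}

Fix an integer $D>2A'/a$. There are at least $e^{an(D+1)/2}$ polynomials of degree at most $D$ with integer coefficients in $[0,e^{an/2}]$. On them $(PK)_0$ takes at most $3(D+1)e^{an/2+A'n}$ values. For large $n$ two of the values coincide. This gives a non-zero $Q\in\mathbb Z[z]$ with $\deg Q\le D$, $|Q|\le(D+1)e^{an/2}$ and $(QK)_0=0$. By \eqref{approx},
\[
|(QK)_{k+1}-\beta(QK)_k|\le(1+\beta)|Q|e^{-an}<1 .
\]
By induction the integers $(QK)_k$ vanish for all $k\le n-\deg Q$. We extend $K$ to an infinite rational sequence with $QK=0$.

Now fix an integer $M>e^{A'D}$. There are $(M+1)^{n-D+1}$ polynomials of degree at most $n-D$ with coefficients in $\{0,\dots,M\}$. On them the vector $((PK)_k)_{0\le k<D}$ takes at most $(3nMe^{A'n})^D$ values. For large $n$ we get a non-zero $Q'\in\mathbb Z[z]$, with coefficients of modulus at most $M$, such that $(Q'K)_k=0$ for $k<D$. The sequence $Q'K$ satisfies the recurrence given by $Q$, so $Q'K=0$.

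Let $P$ be the greatest common divisor of $Q$ and $Q'$ in $\mathbb Q[z]$, normalized to be a primitive integer polynomial. Then $PK=0$ and $\deg P\le D$. By Gauss's lemma the leading coefficient of $P$ has modulus at most $M$. Its roots are roots of $Q'$, so they have modulus at most $M+1$. Thus $P$ belongs to a finite set which does not depend on $n$ or $x$. Since $P(\beta)\ne0$, inequality \eqref{approx} gives $|x|\beta^k\le Ce^{-an}$ for $k\le n-D$. With a larger $C$ this holds for all $k\le n$. For large $n$ it forces $K_k=0$.
\end{proof}

For the third statement of the theorem we also use two known results.

\begin{enumerate}
\item[(EK)] There is a set $E_0\subset(0,1)$ of Hausdorff dimension zero with the following property. If $\vartheta\in(0,1)\setminus E_0$ and the $\zeta_j$ are non-constant i.i.d.\ variables with finitely many values, then the characteristic function of $\sum\vartheta^j\zeta_j$ is $O(|t|^{-c})$ for some $c>0$. This is the Erd\H os--Kahane theorem, in the form of \cite[Proposition 2.3]{Shmerkin}.
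\item[(H)] Let the $\zeta_j$ be i.i.d.\ with finitely many values, and let $q\ge2$ be an integer. For all $\theta\in(0,1)$ outside a set of Hausdorff dimension zero, the inequality $(q-1)\Ent(\zeta_0)>q\log(1/\theta)$ implies that the law of $W=\sum_{q\nmid j}\theta^j\zeta_j$ has dimension one. In particular $\Ent(W;r)\sim\log(1/r)$ as $r\to0$. This is Hochman's theorem \cite[Theorem 1.8]{Hochman}, applied as in \cite[Section 3.1]{Shmerkin}.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{padic}]
\textbf{Statement 1.} Here the noise is purely atomic. Choose $H'$ with $\Ent(\varepsilon)<H'<\log(1/\theta)$. By the law of large numbers, $(\xi_0,\dots,\xi_{n-1})$ belongs to a set of at most $e^{nH'}$ words with probability tending to one. On this event $Y$ lies in a set of Lebesgue measure at most $Ce^{nH'}\theta^n$, which tends to zero. So $P_Y$ is singular. The finite sum in \eqref{prep} takes countably many values, hence $P_{\Lambda_N}$ is singular too.

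\medskip\noindent\textbf{Statement 2.}
By \eqref{leading} and \eqref{ell} it suffices to find $T_N$ with $\mathcal E_N(T_N)=O(b_N^{s+1})$. We look for it in the form $T_N=\sigma_Nt_N^*$. By \eqref{prep},
\begin{equation}\label{pmod}
\Delta(\Lambda_N;1/T_N)\le C(\beta^Nt_N^*)^{-\eta},\qquad T_N\ge\beta^Nt_N^* .
\end{equation}
Let $n=\lfloor N/2\rfloor$ and $t_N=\tau/\max_{0\le k\le n}\beta^k$. The variances $p^{N-k}\beta^{2k}$ of the levels do not increase with $k$, because $\alpha\ge1/2$. So the levels $k\le n$ carry at least a fixed proportion of $\sigma_N^2$. By \eqref{tau},
\[
|\Phi_{\Lambda_N}(t)|\le e^{-ct^2},\qquad |t|\le\sigma_Nt_N .
\]
This range gives a negligible contribution to the integral in $\mathcal E_N$.

If $\alpha=1/2$, take $t_N^*=t_N$. Then $\beta^Nt_N^*\ge\tau p^{N/4}$, while $b_N\asymp N^{-1/2}$. By \eqref{pmod}, $\mathcal E_N(T_N)$ is negligible.

Now let $p^\alpha$, and hence $\beta$, be transcendental. Take $t_N^*=e^{AN}$. Since $b_N\ge cp^{-N/2}$, we can by \eqref{pmod} fix $A$ so large that $\Delta(\Lambda_N;1/T_N)$ and $T_N^{-1/2}$ are $O(b_N^{s+1})$. It remains to bound $\Phi_{S_N}(t)$ for $t_N\le|t|\le e^{AN}$.

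Let $\xi^*=(\xi_0-\xi_1)/(2\pi)$. From $|\Phi_\xi(t)|^2=\E\cos(2\pi t\xi^*)$ and $1-\cos2\pi y\ge8\|y\|^2$ we get
\begin{equation}\label{symm}
|\Phi_\xi(t)|\le\exp\big(-4\,\E\|t\xi^*\|^2\big).
\end{equation}
Choose $c_0>0$ with $\PP(|\xi^*|\ge c_0)\ge c_0$. On this event the number $x=t\xi^*$ satisfies
\[
|x|\le Ce^{AN},\qquad \max_{k\le n}|x|\beta^k\ge\tau c_0 .
\]
For large $N$, Lemma \ref{pisot} therefore gives $\max_{k\le n}\|x\beta^k\|>p^{-n/4}$. Each level $k\le n$ has at least $p^n$ summands, so
\[
|\Phi_{S_N}(t)|\le\exp\Big(-4p^n\,\E\sum_{k\le n}\|t\xi^*\beta^k\|^2\Big)\le\exp(-4c_0p^{n/2}).
\]
The remaining part of the integral in $\mathcal E_N$ is thus at most $2\sigma_Ne^{AN}\exp(-4c_0p^{n/2})$, which is negligible.

\medskip\noindent\textbf{Statement 3.}
If $\xi$ is purely atomic, fix finite sets $F_1\subseteq F_2\subseteq\dots$ which exhaust its atoms, and put $\xi^{(M)}=\xi\mathbf 1_{F_M}(\xi)$. Then $\Ent(\xi^{(M)})\to\Ent(\varepsilon)$. Let $E$ be the set of $\alpha$ for which at least one of the following occurs:
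\begin{itemize}
\item $p^\alpha$ is algebraic;
\item $\theta^q\in E_0$ for some $q\ge2$;
\item $\xi$ is purely atomic, and $\theta$ is exceptional in (H) for some $q\ge2$ and some $\xi^{(M)}$.
\end{itemize}
This is a countable union of sets of dimension zero. Let $\alpha\notin E$ and $\log(1/\theta)<\Ent(\varepsilon)$. By Statement 2 it is enough to prove that $\Delta(Y;r)\le Cr^\eta$.

Choose $q\ge2$ with $(q-1)\Ent(\varepsilon)>q\log(1/\theta)$. As in \cite{Shmerkin}, we split the series:
\[
Y=W+W',\qquad W=\sum_{i\ge0}\theta^{qi}\zeta_i,\quad \zeta_i=\sum_{j=1}^{q-1}\theta^j\xi_{qi+j},\qquad W'=\sum_{i\ge0}\theta^{qi}\xi_{qi}.
\]
We check the assumptions of Lemma \ref{holder} with $a_i=\theta^{qi}$. Note that $\theta^q\le1/2$ and that every $W_n$ has the law of $W$.

Apply (EK) with $\vartheta=\theta^q$ to the values $0,1$ with probabilities $2/3,1/3$. Since $|\frac23+\frac13e^{2\pi iy}|\ge e^{-C\|y\|^2}$, we obtain
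\[
\sum_{i\ge0}\|x\theta^{qi}\|^2\ge c\log|x|-C,\qquad x\ne0 .
\]
Using this in \eqref{symm} on the event $|\xi^*|\ge c_0$, we see that $\Phi_{W'}$ has power decay.

It remains to verify \eqref{full}. If $\xi$ is not purely atomic, then neither is $\zeta_0$, and Lemma \ref{fulldim} applies. Otherwise let $W^{(M)}$ be the series $W$ with each $\xi_j$ replaced by $\xi_j^{(M)}$. By (H), $\Ent(W^{(M)};r)\sim\log(1/r)$ for all large $M$. Given $r<1$, let $n=\lceil\log r/\log\theta\rceil$. Let $V$ and $V^{(M)}$ be the parts of $W$ and $W^{(M)}$ which involve the $\xi_j$ with $j<n$. They differ from the full series by $O(r)$. Conditionally on the vector $\mathbf I=(\mathbf 1_{F_M}(\xi_j))_{j<n}$, the variables $V^{(M)}$ and $V-V^{(M)}$ are independent. Hence
\[
h(V+rU)\ge h(V+rU\mid\mathbf I)\ge h(V^{(M)}+rU\mid\mathbf I)\ge h(V^{(M)}+rU)-n\,\Ent(\mathbf 1_{F_M}(\xi)).
\]
By \eqref{hH},
\[
\liminf_{r\to0}\frac{\Ent(W;r)}{\log(1/r)}\ge1-\frac{\Ent(\mathbf 1_{F_M}(\xi))}{\log(1/\theta)} .
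\]
Letting $M\to\infty$ we get \eqref{full}, and Lemma \ref{holder} completes the proof.
\end{proof}

\begin{remark}
Let $p=2$, and let $\varepsilon$ take two opposite values with equal probabilities. Then $s=4$, $\gamma_4=-2$ and $\Ent(\varepsilon)=\log2$. Formula \eqref{exact} holds for all $\alpha\in[1/2,1)$ outside a set of dimension zero, while the distance equals $2$ for $\alpha>1$.

For $\alpha=1/2$ the even-indexed terms of $Y$ add up to a uniform variable, so Statement 2 applies. Here $\sigma_N^2=(N+2)2^N$ and $\Sigma_4(N)\sim\frac73\,4^N$. Therefore
\[
\|P_{\Lambda_N}-\mathcal N\|_{TV}\sim\frac7{36}\,\E|Z^4-6Z^2+3|\;N^{-2}.
\]

The exceptional set in Statement 3 cannot be removed. If $2^\alpha$ is the golden ratio, then $\alpha\in(1/2,1)$, but $P_Y$ is singular by a theorem of Erd\H os \cite{Erdos}. The distance then equals $2$ for all $N$.
\end{remark}

\end{document}
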